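# Matroid Coflow Scheduling with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study matroid coflow scheduling when jobs may have hard deadlines as well as weights. An $(\alpha,\beta)$-approximation finishes each job by $\alpha$ times its deadline, rounded up, and its weighted completion time is at most $\beta$ times that of the best schedule meeting all deadlines. For unit length tasks, assuming $P\ne NP$, we determine the optimal polynomial-time trade-off. It is the curve $\alpha=2/(2-s^2)$, $\beta=2/(s(2-s))$, $0<s\le 1$. Thus relaxing the deadlines by $1+\epsilon$ permits a ratio of about $1/\sqrt{2\epsilon}$. If there are no release times and all jobs share one deadline, the optimal ratio falls to about $1/\sqrt{6\epsilon}$, and ratio 2 is attainable with $\alpha=2-2/\mathrm e$. With no relaxation, even this special case has no $2^{\log^{1-\delta}n}$-approximation on $n$ tasks, for any $\delta>0$, unless NP has quasi-polynomial-time algorithms.

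**Keywords and phrases** Coflow Scheduling, Deadlines, Matroid Scheduling, Hardness of Approximation

## 1 Introduction

A coflow is a group of network transfers that is useful only once all of them have finished [8]. Some coflows have deadlines, and others should simply finish early. Schedulers have been built for each goal [9], and data center networks carry both kinds of traffic at once [6].

We add deadlines to the matroid model of Im, Moseley, Pruhs and Purohit [12]. Each job $j\in J$ has a nonempty set $U_j$ of tasks, a weight $w_j\ge0$, an integer release time $r_j\ge 0$, and a deadline $d_j$ that is an integer or $\infty$. The sets $U_j$ partition the ground set $U$ of a matroid $\mathcal M$, and $n=|U|$. Tasks have unit length unless stated otherwise. A schedule assigns each task to an integer time slot so that:

- the tasks of job $j$ use slots $t>r_j$, and
- the tasks in each slot are independent in $\mathcal M$.

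The completion time $C_j$ is the last slot used by job $j$, and the cost of the schedule is $\sum_j w_jC_j$. Gammoids model the aggregation of data at a common sink. Partition matroids model preemptive concurrent open shop.

Im et al. handle each goal on its own. Matroid intersection decides whether all deadlines can be met. Without deadlines, the cost can be approximated within a factor of 2, which is optimal unless $P=NP$. However, their approximation slows down a fractional schedule by a random, unbounded factor, so it respects no deadline. We ask how well the two goals can be pursued together.

Assume that the deadlines can be met, and let $\mathrm{OPT}$ be the least cost of a schedule that meets them. An *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that returns a schedule with $C_j\le\lceil\alpha d_j\rceil$ for all $j$ and cost at most $\beta\cdot\mathrm{OPT}$. If the slowdown is capped at $\alpha$, the analysis in [12] gives $\beta=2/(1-\alpha^{-2})$. This is about $1/\epsilon$ for $\alpha=1+\epsilon$, and it exceeds 2 for every $\alpha$.

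### 1.1 Our Contributions

For $s\in(0,1]$, define
$$\alpha_s=\frac{2}{2-s^2},\qquad \beta_s=\frac{2}{s(2-s)}.$$
Our main result is that this curve is the exact trade-off.

▶ **Theorem 1.** *For every rational $s\in(0,1]$, there is a deterministic $(\alpha_s,\beta_s)$-approximation for matroid coflow scheduling with unit length tasks, release times and deadlines.*

▶ **Theorem 2.** *Let $s\in(0,1]$ and $\beta<\beta_s$. Unless $P=NP$, there is no $(\alpha_s,\beta)$-approximation, even for preemptive concurrent open shop without release times.*

So the best ratio for $\alpha=1+\epsilon$ is $(1+o(1))/\sqrt{2\epsilon}$ as $\epsilon\to0$, and ratio 2 is attainable exactly when $\alpha\ge2$. At $\alpha=8/7$, for example, the best ratio is $8/3$, while the capped slowdown gives $128/15$.

Theorem 2 comes from a general property of the time-indexed linear program of [12]: every integrality gap yields NP-hardness. For an instance $I$, let $\mathsf{LP}(I)$ be the value of this program with the deadlines imposed. Let $\mathrm{OPT}_\alpha(I)$ be the least cost of a schedule with $C_j\le\lceil\alpha d_j\rceil$ for all $j$.

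▶ **Theorem 3.** *Let $\alpha\ge1$, and suppose that some instance $I$ with unit length tasks has $\mathrm{OPT}_\alpha(I)>\beta\cdot\mathsf{LP}(I)$. Then there is no $(\alpha,\beta)$-approximation unless $P=NP$. The hard instances use only the release times and deadlines of $I$, and their matroids are transversal if that of $I$ is. The same holds if the costs $w_jC_j$ are replaced by arbitrary non-negative, non-decreasing functions $f_j(C_j)$.*

We next consider a *common deadline*, that is, a bound on the makespan. In concurrent open shop without release times such a bound is harmless, because removing idle time makes any schedule makespan-optimal. For general matroids the two objectives conflict. Let $\Gamma(\alpha)$ be the supremum of $\mathrm{OPT}_\alpha(I)/\mathsf{LP}(I)$ over instances with a common deadline and no release times.

▶ **Theorem 4.** *Consider unit length tasks with a common deadline and no release times. For all rational $\alpha>1$ and $\epsilon>0$ there is an $(\alpha+\epsilon,\Gamma(\alpha)+\epsilon)$-approximation. There is no $(\alpha,\beta)$-approximation with $\beta<\Gamma(\alpha)$ unless $P=NP$. Moreover:*

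1. *$\Gamma(1+\epsilon)=(1+o(1))/\sqrt{6\epsilon}$ as $\epsilon\to 0$.*
2. *$\Gamma(\alpha)>2$ for $\alpha<5/4$, and $\Gamma(\alpha)=2$ for $\alpha\ge 2-2/\mathrm e\approx1.264$.*
3. *There is a $(2-2/\mathrm e,\,2)$-approximation. This part also holds with release times.*

We do not obtain a closed form for $\Gamma$. If the deadline cannot be relaxed at all, the problem becomes much harder, already for transversal matroids. These are the gammoids of two-hop networks.

▶ **Theorem 5.** *For unit length tasks without release times, there is a $(1,\lceil\sqrt n\rceil+1)$-approximation. For every $\delta>0$, there is no $(1,2^{\log^{1-\delta}n})$-approximation unless NP has quasi-polynomial-time algorithms. The lower bound holds for transversal matroids with a common deadline equal to the optimal makespan.*

Finally, Theorem 1 extends to long tasks.

▶ **Theorem 6.** *If tasks have arbitrary integer lengths and may be preempted at integer times, there is a deterministic $(\alpha_s,(1+\epsilon)\beta_s)$-approximation for all rational $s\in(0,1]$ and $\epsilon>0$.*

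As in [12], we derive a target time for each job from the linear program and meet the targets by matroid intersection. The difference lies in the fractional schedule that certifies the targets. Each of its slots is a weighted average of slots of the LP solution. The accumulated weights form a *profile*. Slowing down corresponds to a rectangular profile. Our profile is the union of a rectangle, which protects the deadlines, and a triangle, which controls the cost.

### 1.2 Related Results

The closest work is [12], whose linear program and matroid intersection step we reuse. Its slowdown technique goes back to [21], and also gives a $(2+\epsilon)$-approximation for fractional schedules in any packing polytope [15]. For matching coflows, recent work gives ratios below 2.77 without release times and below 3.17 with them [7]. None of these results allows hard deadlines in the input. The lower bound of 2 for concurrent open shop is due to [4, 19], and those reductions also start from hypergraph problems.

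Exact deadlines can be encoded in general cost functions. These admit a constant approximation on one machine [5] and a logarithmic approximation in concurrent open shop [13]. Theorem 5 shows that such guarantees do not extend to matroids. Simultaneous guarantees for makespan and weighted completion time are studied in [22, 2]. There each objective is compared with its own unconstrained optimum.

Three of our techniques have precedents. Linear transformations of time-indexed LP solutions are used for min-sum set cover in [3], and for $s=1$ our targets resemble the doubled LP completion times used for concurrent open shop [10]. Kumar et al. [14] convert LP gaps of monotone constraint problems into hardness under the Unique Games Conjecture. A proof of that conjecture was recently announced [16], but our reduction does not need it. It rests on a theorem of Guruswami and Lee [11]. Finally, merging objects with similar fractional values, as we do in Subsection 6.3, follows Raghavendra and Steurer [17].

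### 1.3 Organization

Section 2 fixes notation and Section 3 states the linear program. Section 4 proves Theorem 1, and Section 5 proves Theorems 2 and 3. Sections 6, 7 and 8 prove Theorems 4, 5 and 6, respectively.

## 2 Definitions and Notations

Slot $t$ is the time interval $(t-1,t]$. The matroid is given by an independence oracle. It has no loops, since the instance is feasible. We write $\rho$ for its rank function and
$$\mathcal P=\{z\in\mathbb R_{\ge0}^U : z(S)\le\rho(S)\text{ for all }S\subseteq U\}$$
for the convex hull of its independent sets.

We describe a transversal matroid by a set of *machines* and, for each task, the machines on which it is *eligible*. A set of tasks is independent if its members can be assigned to distinct eligible machines.

## 3 Linear Program

The variable $x_{j,t}$ indicates that job $j$ completes in slot $t$, and $y_{e,t}$ indicates that task $e$ uses slot $t$. For job $j$ and its tasks, these variables are non-negative and vanish unless $r_j<t\le d_j$. Write $X_{j,t}=\sum_{t'\le t}x_{j,t'}$, $Y_{e,t}=\sum_{t'\le t}y_{e,t'}$ and $\bar C_j=\sum_t t\,x_{j,t}$.

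$$\begin{array}{llr}
\mathsf{LP}: & \min\ \sum_j w_j\bar C_j &\\
\forall j,\ \forall e\in U_j, & \sum_t x_{j,t}=\sum_t y_{e,t}=1 & (1)\\
\forall j,\ \forall e\in U_j,\ \forall t, & Y_{e,t}\ge X_{j,t} & (2)\\
\forall t, & (y_{e,t})_{e\in U}\in\mathcal P & (3)
\end{array}$$

Job $j$ needs only the slots $t\le r_j+n$. Indeed, $\mathcal P$ contains every non-negative vector of sum at most 1, and the total mass of $y$ is $n$. So the $n$ slots after $r_j$ have room for whatever part of a task of $j$ lies beyond them. In an integer schedule, such a task can likewise be moved to an empty slot. Since $\mathcal P$ has a separation oracle, $\mathsf{LP}$ can be solved in polynomial time.

All our integrality gaps use the following observation.

▶ **Proposition 7.** *Suppose that $\mathcal M$ is transversal and that the tasks of each job have the same eligible machines. Take any schedule that meets the deadlines, and let $A_j$ be the average slot of the tasks in $U_j$. Then $\mathsf{LP}(I)\le\sum_jw_jA_j$.*

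**Proof.** For $e\in U_j$, let $x_{j,t}=y_{e,t}$ be the fraction of $U_j$ in slot $t$. Then $y$ is the average of the schedules obtained by permuting tasks within jobs, so (3) holds. Constraints (1) and (2) are immediate. ◀

## 4 Rounding

Fix $s$, and let $\alpha=\alpha_s$ and $\beta=\beta_s$. Given any feasible solution of $\mathsf{LP}$, we set the targets
$$C_j^*=\Big\lceil\min\big\{\alpha d_j,\ \beta(\bar C_j-\tfrac12)\big\}\Big\rceil. \tag{4}$$
Since $\beta\ge2$, they satisfy
$$C_j^*\le\lceil\alpha d_j\rceil\qquad\text{and}\qquad C_j^*\le\beta\bar C_j. \tag{5}$$
It remains to meet them. Subsections 4.1 and 4.2 construct a fractional schedule that does so. This schedule is needed only in the analysis. Subsection 4.3 finds an integer schedule.

### 4.1 Constructing the Reweighted Schedule

For real $\tau>0$, let $y_e(\tau)=y_{e,\lceil\tau\rceil}$. For $e\in U_j$ this is a probability density supported in $(r_j,d_j]$. By (1) and (2), its mean satisfies
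$$\mu_e:=\int\tau\,y_e(\tau)\,d\tau=\sum_t(t-\tfrac12)\,y_{e,t}\le\bar C_j-\tfrac12. \tag{6}$$

A sequence of *profiles* consists of functions $0=W_0\le W_1\le W_2\le\cdots$ on $(0,\infty)$ with $\int(W_t-W_{t-1})\le1$ for each $t\ge1$. It defines the reweighted schedule
$$z_{e,t}=\int y_e(\tau)\,\big(W_t(\tau)-W_{t-1}(\tau)\big)\,d\tau.$$

▶ **Lemma 8.** *For each $t$ we have $(z_{e,t})_e\in\mathcal P$ and $\sum_{t'\le t}z_{e,t'}=\int y_eW_t$. If each $W_t$ vanishes on $(t,\infty)$, then $z_{e,t}=0$ whenever $e\in U_j$ and $t\le r_j$.*

**Proof.** The vector $(z_{e,t})_e$ is a non-negative combination of points of $\mathcal P$ with total weight at most 1, and $0\in\mathcal P$. The sum telescopes. For the last claim, $y_e$ vanishes on $(0,r_j]$, while $W_t-W_{t-1}$ vanishes outside this interval. ◀

### 4.2 Constructing the Profiles

Let $a=1/\alpha=1-s^2/2$ and $b=1/\beta=s-s^2/2$, so that $0<b\le a<1$. For $x\ge 0$ define
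$$\ell(x)=\frac{1-x}{1-b},\qquad \varphi(x)=\max\{\ell(x),\ \mathbf 1_{[0,a]}(x)\}.$$
Then $\varphi$ is non-negative and non-increasing, and it vanishes on $[1,\infty)$.

▶ **Lemma 9.** $\int_0^\infty\varphi=1$.

**Proof.** Since $\ell(b)=1$, the region under $\varphi$ consists of a rectangle of area $a$, a triangle above it over $[0,b]$, and a triangle beside it over $[a,1]$. The two triangles have total area
$$\frac{b^2+(1-a)^2}{2(1-b)}=\frac{s^2-s^3+s^4/2}{2(1-s+s^2/2)}=\frac{s^2}{2}=1-a.\qquad ◀$$

Set $W_t(\tau)=\varphi(\tau/t)$ for $t\ge1$. These functions are non-decreasing in $t$ and satisfy $\int W_t=t$, so they are profiles. Each $W_t$ vanishes on $(t,\infty)$.

▶ **Lemma 10.** *For every $e\in U_j$, we have $\int y_eW_{C_j^*}\ge1$.*

**Proof.** Let $D=C^*_j$. If $D\ge\alpha d_j$, then $W_D\ge1$ on $(0,d_j]$, which contains the support of $y_e$. Otherwise $D\ge\beta\mu_e$, by (4) and (6). As $\ell$ is affine and decreasing,
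$$\int y_eW_D\ \ge\int y_e(\tau)\,\ell(\tau/D)\,d\tau=\ell(\mu_e/D)\ge\ell(b)=1.\qquad ◀$$

### 4.3 Constructing an Integer Schedule

The next lemma is the matroid intersection step of [12]. We state it with a little slack, which we need later.

▶ **Lemma 11.** *Let $D_j$, $j\in J$, be integers. Suppose that $(z_{e,t})_e\in\mathcal P$ for all $t$, and that*
$$\sum_{r_j<t\le D_j}z_{e,t}>1-1/n\qquad\text{for all }j\text{ and }e\in U_j.$$
*Then some schedule has $C_j\le D_j$ for all $j$. For any integers $D_j$, one can find such a schedule, or determine that none exists, in polynomial time.*

**Proof.** Consider the pairs $(e,t)$ with $e\in U_j$ and $r_j<t\le D_j$. One matroid allows at most one pair for each task. A second is the direct sum, over slots, of the corresponding restrictions of $\mathcal M$. The desired schedules are the common independent sets of size $n$.

Restrict $z$ to these pairs, and scale each task of total mass above 1 down to mass 1. The result lies in both matroid polytopes and has total mass greater than $n-1$. The intersection of the two polytopes is integral [20, Chapter 41], so a common independent set of size $n$ exists. For the algorithm, run matroid intersection on the pairs with $t\le r_j+n$. ◀

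By Lemmas 8, 10 and 11, the targets (4) can be met in polynomial time. Applying this to an optimal solution of $\mathsf{LP}$ and using (5) proves Theorem 1.

## 5 Hardness of Approximation

### 5.1 From Integrality Gaps to Hardness

▶ **Theorem 12** (Guruswami and Lee [11]). *For all integers $k,Q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph $(V,E)$.*

- *Yes: $V$ has a $k$-coloring in which each hyperedge contains each color at least $Q-1$ times.*
- *No: every set of at least $\gamma|V|$ vertices contains a hyperedge.*

Deleting isolated vertices preserves both cases, so we assume there are none.

We prove Theorem 3 for general costs $f_j$, where the objective of $\mathsf{LP}$ is $\sum_{j,t}f_j(t)x_{j,t}$. Fix the instance $I$ and a rational optimal solution $(x,y)$. Let $k\ge2$ be a common denominator of its entries. Put $Q=nk$ and $K=k(Q+k-1)$, and choose $\gamma\in(0,1)$ with
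$$(1-\gamma)\,\mathrm{OPT}_\alpha(I)>\beta\cdot\mathsf{LP}(I). \tag{7}$$
All of these are constants.

Given $(V,E)$, we build an instance $I'$. It has a job $(j,v)$ for each $j\in J$ and $v\in V$, with the release time, deadline and cost function of $j$. Its matroid is a direct sum of *gadgets*, one for each tuple $(h_j)_{j\in J}\in E^J$.

In the gadget of this tuple, job $(j,v)$ receives one copy of every task in $U_j$ whenever $v\in h_j$. So the gadget contains $Qk$ copies of each task. A set containing $c_e$ copies of each task $e$ is independent if $(c_e/K)_e\in\mathcal P$. By the matroid union theorem [20, Chapter 42], this defines a matroid: it is the $K$-fold union of $\mathcal M$ with each element replaced by $Qk$ parallel copies.

The instance $I'$ has polynomial size. It is feasible, because $Qk\le K$ and so all copies can follow one feasible schedule of $I$.

Suppose $\mathcal M$ is transversal, and let $N(S)$ be the set of machines eligible for some task of $S$. Then $\mathcal P=\{z\in[0,1]^U: z(S)\le|N(S)|\text{ for all }S\}$. Since $Qk\le K$, Hall's theorem shows that each gadget is the transversal matroid with $K$ copies of each machine.

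▶ **Lemma 13.** *In the Yes case, $I'$ has a schedule that meets all deadlines and costs at most $|V|\cdot\mathsf{LP}(I)$.*

**Proof.** For each color $c\in\{1,\dots,k\}$, let $t_j(c)$ be the least $t$ with $X_{j,t}\ge c/k$, and let $t_e(c)$ be the least $t$ with $Y_{e,t}\ge c/k$. For $e\in U_j$, constraint (2) gives $r_j<t_e(c)\le t_j(c)\le d_j$. If $v$ has color $c$, place every copy of $e$ belonging to $(j,v)$ in slot $t_e(c)$.

A color occurs at most $Qk-(k-1)(Q-1)=Q+k-1$ times in a hyperedge. Exactly $k\,y_{e,t}$ colors have $t_e(c)=t$. Hence a gadget has at most $Ky_{e,t}$ copies of $e$ in slot $t$, and the schedule is feasible by (3).

Job $(j,v)$ completes by time $t_j(c)$. Averaged over the $k$ cyclic shifts of the colors, its cost is therefore at most $\sum_tf_j(t)x_{j,t}$. One of the shifts gives the claimed bound. ◀

▶ **Lemma 14.** *In the No case, every schedule of $I'$ that completes each job $(j,v)$ by $\lceil\alpha d_j\rceil$ costs at least $(1-\gamma)|V|\cdot\mathrm{OPT}_\alpha(I)$.*

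**Proof.** Let $D_j$ be the $\lceil\gamma|V|\rceil$-th smallest completion time among the jobs $(j,v)$, $v\in V$. Then $D_j\le\lceil\alpha d_j\rceil$, and there is a hyperedge $h_j$ such that every job $(j,v)$ with $v\in h_j$ completes by $D_j$.

In the gadget of $(h_j)_j$, let $z_{e,t}$ be the number of copies of $e$ in slot $t$, divided by $K$. Then $(z_{e,t})_e\in\mathcal P$. For $e\in U_j$,
$$\sum_{r_j<t\le D_j}z_{e,t}=\frac{Q}{Q+k-1}>1-\frac1n.$$
By Lemma 11, $I$ has a schedule meeting the times $D_j$. Therefore $\sum_jf_j(D_j)\ge\mathrm{OPT}_\alpha(I)$. For each $j$, at least $(1-\gamma)|V|$ of the jobs $(j,v)$ complete at time $D_j$ or later, and the lemma follows. ◀

By (7), an $(\alpha,\beta)$-approximation would distinguish the two cases. This proves Theorem 3.

### 5.2 A Tight Integrality Gap

Let $\alpha,a,b$ be as in Section 4. For a large integer $N$, put $A=\lfloor a(N-1)\rfloor$ and $B=\lfloor b(N-1)\rfloor$. The instance $I$ has one machine, $N$ tasks and no release times.

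- Job 1 has $A-B$ tasks, weight 0 and deadline $A$. It is omitted if $A=B$.
- Job 2 has the remaining tasks, weight 1 and no deadline.

Some task must use slot $N$ or later. Since $\lceil\alpha A\rceil\le N-1$, this task belongs to job 2, so $\mathrm{OPT}_\alpha(I)\ge N$.

Now run job 1 in $(B,A]$ and job 2 in $(0,B]\cup(A,N]$. As $N\to\infty$, Proposition 7 gives
$$\frac{\mathsf{LP}(I)}{N}\le\frac{b^2+1-a^2}{2(b+1-a)}+o(1)=\frac{2s^2-s^3}{2s}+o(1)=\frac1{\beta_s}+o(1).$$

**Proof of Theorem 2.** Apply the reduction of Subsection 5.1 to $I$. Each gadget consists of $K$ identical machines. Replace them by a single machine and multiply all deadlines by $K$. The result is an instance of concurrent open shop.

In the Yes case, expand each slot of the schedule from Lemma 13 into $K$ slots. This meets the new deadlines at cost at most $K|V|\cdot\mathsf{LP}(I)$.

In the No case, take a schedule that meets the relaxed deadlines $\lceil\alpha Kd_j\rceil$, and group its slots into blocks of $K$. This is a schedule of $I'$ meeting the deadlines $\lceil\alpha d_j\rceil$. The proof of Lemma 14 gives $D_2\ge N$. So the original schedule costs at least $(1-\gamma)|V|K(N-1)$.

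For large $N$ and small $\gamma$, the ratio of these two bounds exceeds any given $\beta<\beta_s$. ◀

## 6 A Common Deadline

In this section $d_j=T$ for all $j$, and there are no release times unless stated. The hardness claim of Theorem 4 follows from Theorem 3. Subsections 6.1 and 6.2 bound $\Gamma$ from above and below. Subsection 6.3 gives an algorithm that attains it.

### 6.1 Constructing Better Profiles

The profiles now have to contain a rectangle only at the very end. We grow a triangle until its base reaches $T$, and then gradually flatten its hypotenuse.

▶ **Lemma 15.** *Let $s\in(0,\frac12]$, $\beta=\frac1{2s(1-s)}$ and $\alpha=\beta(1-\mathrm e^{-2s})$. With these values the targets (4) can be met, so $\Gamma(\alpha)\le\beta$. For $s=\frac12$, the targets can be met even with release times.*

**Proof.** Let $m^*=1-\mathrm e^{-2s}$. We construct non-negative functions $V_m$ on $[0,1]$, for $0<m\le m^*$, such that:

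- (i) $V_m$ is non-decreasing in $m$, and $\int_0^1V_m=\beta m$;
- (ii) $V_m$ dominates a non-increasing affine function whose value at $m$ is 1;
- (iii) $V_{m^*}\ge1$.

For $m\le s$, let $V_m(x)=(1-sx/m)^+/(1-s)$. This satisfies (i) and (ii).

For larger $m$, take $u\in[0,m^*]$ and define
$$q(u)=s+\tfrac12\ln(1-u),\qquad m(u)=u+(1-u)q(u),\qquad \ell_u(x)=1+\frac{2\beta q(u)}{1-u}\big(m(u)-x\big).$$
The function $q$ decreases from $s$ to 0, and $m'(u)=\frac12-q(u)$. Hence $m(u)$ increases strictly from $s$ to $m^*$. Also $\ell_0=V_s$ and $\ell_{m^*}\equiv1$. Differentiation gives
$$\frac{\partial}{\partial u}\ell_u(x)=\beta\,m'(u)\,\frac{2(x-u)}{(1-u)^2}.$$
We keep only the positive part of this derivative:
$$V_{m(u)}(x)=V_s(x)+\int_0^u\beta\,m'(v)\,\frac{2(x-v)^+}{(1-v)^2}\,dv.$$
Then $V_{m(u)}\ge\ell_u$, which gives (ii) and (iii). The fraction in the integrand has integral 1 over $x\in[0,1]$, which gives (i).

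Let $W_t(\tau)=V_{\min\{t/(\beta T),\,m^*\}}(\tau/T)$ for $\tau\le T$, and $W_t(\tau)=0$ for $\tau>T$. By (i) these are profiles. Let $D=C_j^*$ and $e\in U_j$. If $D\ge\alpha T$, then $\int y_eW_D\ge1$ by (iii). Otherwise $\mu_e/T\le D/(\beta T)<m^*$, and (ii) gives the same bound. Lemmas 8 and 11 now give a schedule, and (5) holds because $\beta\ge2$.

For $s=\frac12$ and $t\le T$, the profile is $W_t(\tau)=2(1-\tau/t)^+$. So in this case every $W_t$ vanishes on $(t,\infty)$, and release times are respected. ◀

Taking $s=\frac12$ gives part 3 of Theorem 4. The algorithm need not compute $\lceil\alpha T\rceil$: it finds by binary search the least integer $H$ for which the targets $\min\{H,\lceil2\bar C_j-1\rceil\}$ can be met.

As $s\to0$, we have $\alpha=1+\frac23s^2+O(s^3)$ and $\beta=(1+o(1))/(2s)$. Hence $\Gamma(1+\epsilon)\le(1+o(1))/\sqrt{6\epsilon}$.

### 6.2 Integrality Gaps

▶ **Lemma 16.** *We have $\Gamma(\alpha)\ge2$ for all $\alpha\ge1$, $\Gamma(1+\epsilon)>2$ for $0\le\epsilon<1/4$, and $\Gamma(1+\epsilon)\ge1/\sqrt{6\epsilon}$ for $0<\epsilon\le1/6$.*

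**Proof.** For the first claim, take one job of weight 1 with $T$ tasks on one machine. Its completion time is at least $T$, while $\mathsf{LP}(I)\le(T+1)/2$.

For the other claims, take $R$ *shared* machines. Job $j$ has an integer weight $w_j$, a set of $w_j$ *private* machines, and a block $B_j\subseteq\{1,\dots,T\}$ of slots. The blocks are disjoint. Job $j$ has $R|B_j|+w_jT$ tasks, each eligible on the shared machines and on the private machines of $j$. One further job has weight 0 and $R(T-\sum_j|B_j|)$ tasks, eligible only on the shared machines.

There is a schedule of length $T$ in which job $j$ uses its private machines throughout and all shared machines during $B_j$. We apply Proposition 7 to this schedule.

In any schedule, the private machines of $j$ process at most $w_jC_j$ tasks. If the schedule ends by $\lceil(1+\epsilon)T\rceil$, the shared machines process at most $R((1+\epsilon)T+1)$ tasks. There are $RT+T\sum_jw_j$ tasks in total, so
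$$\mathrm{OPT}_{1+\epsilon}(I)\ge T\sum_jw_j-R(\epsilon T+1). \tag{8}$$
We make two choices of parameters and let $T\to\infty$.

First, take $T$ even, $R=1$, and a single job of weight $w$ with block $\{1,\dots,T/2\}$. Its average slot is $(1+o(1))\,T\,\frac{1/8+w/2}{1/2+w}$. By (8),
$$\Gamma(1+\epsilon)\ge2\Big(1-\frac\epsilon w\Big)\frac{4w+2}{4w+1}=2\Big(1+\frac{1/4-\epsilon}{w}+O(w^{-2})\Big).$$
This exceeds 2 when $\epsilon<1/4$ and $w$ is large.

Second, take $R=T^2$, $u=\sqrt{6\epsilon}$ and $N=\lfloor uT\rfloor$. For $1\le j<N$, let $B_j=\{j\}$ and $w_j=N-j$. The average slot of job $j$ is at most $j+w_j(T+1)/(2T)$. Therefore
$$\mathsf{LP}(I)\le(1+o(1))N^3/3=(2\epsilon u+o(1))\,T^3.$$
The right side of (8) is $(u^2/2-\epsilon-o(1))T^3=(2\epsilon-o(1))T^3$. So $\Gamma(1+\epsilon)\ge1/u$. ◀

Since $\Gamma$ is non-increasing, Lemmas 15 and 16 prove parts 1 and 2 of Theorem 4.

### 6.3 Attaining the Integrality Gap

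A union of coflows is again a coflow. We use this to reduce the number of jobs to a constant.

Fix $\alpha>1$ and $\epsilon\in(0,1)$. By Lemmas 15 and 16, $2\le\Gamma(\alpha)<\infty$. By Section 3 we may assume $T\le n$. Solve $\mathsf{LP}$. Given $\delta$, call job $j$ *early* if $\bar C_j\le\delta T$, and *late* otherwise.

Consider the candidates $\delta=\epsilon2^{-i}$ for $1\le i\le\lceil1/\epsilon\rceil$. For each job, the candidate values $\delta T$ below $\bar C_j$ sum to at most $2\bar C_j$. So we can choose a candidate with
$$\delta T\sum_{j\text{ late}}w_j\le2\epsilon\cdot\mathsf{LP}(I). \tag{9}$$

Schedule the early jobs first, using Section 4 with $s=1$. By (5), each of them completes by time $2\bar C_j\le2\delta T\le\epsilon T$.

Let $\eta=\epsilon\delta$ and $\Delta=\lceil\eta T\rceil$. For each late job, put $X'_{j,T}=1$ and
$$X'_{j,t}=\eta\,\big\lfloor X_{j,\Delta\lfloor t/\Delta\rfloor}/\eta\big\rfloor\qquad(0\le t<T).$$
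This sequence is non-decreasing and at most $X_{j,t}$, so replacing $X$ by $X'$ preserves feasibility. The replacement increases $\bar C_j=\sum_{t=0}^{T-1}(1-X_{j,t})$ by at most $\Delta-1+\eta T\le2\eta T\le2\epsilon\bar C_j$.

There are at most $(1/\eta+1)^{1/\eta+1}$ distinct sequences $X'_j$. Merge the late jobs that have the same sequence, taking the union of their tasks and the sum of their weights. The merged jobs form an instance $I''$ with
$$\mathrm{OPT}_\alpha(I'')\le\Gamma(\alpha)\,\mathsf{LP}(I'')\le\Gamma(\alpha)(1+2\epsilon)\sum_{j\text{ late}}w_j\bar C_j.$$
As $I''$ has a constant number of jobs, we can attain $\mathrm{OPT}_\alpha(I'')$ by testing every vector of targets in $\{1,\dots,\lceil\alpha T\rceil\}$ with Lemma 11.

Run this schedule after the early jobs. It ends by $\lfloor\epsilon T\rfloor+\lceil\alpha T\rceil\le\lceil(\alpha+\epsilon)T\rceil$. By (9), the delay costs at most $4\epsilon\cdot\mathsf{LP}(I)$. So the total cost is at most $((1+2\epsilon)\Gamma(\alpha)+4\epsilon)\,\mathsf{LP}(I)$. Rescaling $\epsilon$ completes the proof of Theorem 4.

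## 7 Exact Deadlines

### 7.1 The Algorithm

Use the notation of Section 4 with $s=1/\lceil\sqrt n\rceil$. Then $a>1-1/n$ and $\beta=\frac1s+\frac1{2-s}\le\lceil\sqrt n\rceil+1$. Set
$$D_j=\min\{d_j,\lceil\beta(\bar C_j-\tfrac12)\rceil\},\qquad W_t(\tau)=a\,\varphi(a\tau/t).$$
Again $\int W_t=t$, so these are profiles. Let $e\in U_j$. If $D_j=d_j$, then $W_{D_j}\ge a$ on the support of $y_e$. Otherwise $D_j\ge\beta\mu_e$, and $\int y_eW_{D_j}\ge a\,\ell(a\mu_e/D_j)\ge a$.

In both cases task $e$ receives mass greater than $1-1/n$. There are no release times, so Lemmas 8 and 11 give a schedule with $C_j\le D_j\le\min\{d_j,\beta\bar C_j\}$.

### 7.2 The Lower Bound

A Label Cover instance consists of a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$, where $u$ is the left end. A labeling $\lambda$ of the vertices satisfies $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$.

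We use the following standard result [18, 1]. Let $\delta>0$. Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm distinguishes satisfiable instances of size $N$ from those in which every labeling satisfies at most a $2^{-\log^{1-\delta}N}$ fraction of the edges.

**Construction.** Let $T=2|\Sigma|$ be the common deadline. For each vertex $u$ and label $i$, there is a job $(u,i)$ of weight $\deg(u)$. There is also a *filler* job of weight 0.

Each edge $uv$ has its own machines: a machine $z$ and, for each $i\in\Sigma$, a machine $o_i$ and two pools $P_i,Q_i$ of $T$ machines each. For each $i$ we create:

- $T$ tasks of job $(u,i)$, eligible on $P_i\cup\{z\}$;
- $T$ tasks of job $(v,\pi_{uv}(i))$, eligible on $Q_i\cup\{o_i\}$;
- $T$ filler tasks, called *links*, eligible on $P_i\cup\{o_i\}$;
- $T(T-1)$ filler tasks eligible only on $P_i$, and as many eligible only on $Q_i$.

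The edge also has $T$ *extra* filler tasks, eligible on $\bigcup_iQ_i$. Jobs that receive no tasks are omitted.

The edge has $|\Sigma|(2T+1)+1$ machines and exactly $T$ times as many tasks. So no schedule is shorter than $T$, and a schedule of length $T$ never leaves a machine idle.

**Completeness.** Given any labeling $\lambda$, schedule the tasks of edge $uv$ as follows. The tasks that are eligible only on one pool fill slots $2,\dots,T$ of that pool.

- For $i=\lambda(u)$, the tasks of $(u,i)$ run on $z$, and the tasks created for $(v,\pi_{uv}(i))$ run on $o_i$. In slot 1, the links run on $P_i$ and the extra tasks run on $Q_i$.
- For every other $i$, the tasks of these two jobs run in slot 1 on $P_i$ and $Q_i$, and the links run on $o_i$.

This shows that the optimal makespan is always $T$. If $\lambda$ satisfies all edges, then at each vertex all jobs but one complete in slot 1. The cost is then at most $2|E|(T+|\Sigma|)=3T|E|$.

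**Soundness.** Consider a schedule of length $T$ and cost $\kappa T|E|$. Let $c(u)=\sum_iC_{(u,i)}/T$. The cost equals $T\sum_{uv\in E}(c(u)+c(v))$, so at least half of the edges have $c(u)+c(v)\le2\kappa$. Fix such an edge.

Let $g_i$ be the number of tasks of $(u,i)$ that run on $z$. Since $P_i$ is never idle, it processes exactly $g_i$ links. The other $T-g_i$ links run on $o_i$. So $o_i$ processes $g_i$ tasks of $(v,\pi_{uv}(i))$, and this job completes no earlier than time $g_i$.

At most $4\kappa$ labels $i$ have $C_{(u,i)}>T/2$, and their jobs fill the last $T/2$ slots of $z$. Hence some label $i$ satisfies
$$C_{(u,i)}>T/2\qquad\text{and}\qquad C_{(v,\pi_{uv}(i))}\ge g_i\ge T/(8\kappa).$$

Label the vertices independently, choosing each label with probability proportional to the completion time of its job. Our edge is satisfied with probability at least $\frac1{4\kappa}\cdot\frac1{16\kappa^2}$. So some labeling satisfies a $1/(128\kappa^3)$ fraction of all edges.

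Now use the hardness of Label Cover with $\delta/2$ in place of $\delta$. In the unsatisfiable case, $\kappa=\Omega\big(2^{(\log^{1-\delta/2}N)/3}\big)$. Since $n$ is polynomial in $N$, this exceeds $3\cdot2^{\log^{1-\delta}n}$ for large $N$. Theorem 5 follows.

## 8 Arbitrary Processing Times

Task $e$ must now be scheduled in $p_e$ distinct slots, where $p_e$ is given in binary. Some optimal schedule ends by $H=\max_jr_j+\sum_ep_e$.

**Compact linear program.** Let $0=t_0<t_1<\dots<t_L=H$ list $0$, $H$, and all release times, deadlines and numbers $\lceil(1+\epsilon)^k\rceil$, $k\ge0$, that are at most $H$. Put $I_i=(t_{i-1},t_i]$. Every integer $t\in I_i$ satisfies $t_i\le(1+\epsilon)t$.

For $e\in U_j$, the variable $u_{e,i}\ge 0$ is the amount of $e$ processed in $I_i$. It vanishes unless $I_i\subseteq(r_j,d_j]$. We minimize $\sum_jw_j\bar C_j$ subject to
$$\sum_iu_{e,i}=p_e,\qquad (u_{e,i})_e\in|I_i|\cdot\mathcal P,\qquad \bar C_j\ge\frac1{p_e}\sum_it_i\,u_{e,i}\quad(e\in U_j).$$
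This program can be solved in polynomial time, and its value is at most $(1+\epsilon)\mathrm{OPT}$.

**Rounding.** Let $y_e(\tau)=u_{e,i}/|I_i|$ for $\tau\in I_i$. The midpoint of $I_i$ is at most $t_i-\frac12$. So $y_e/p_e$ is a density on $(r_j,d_j]$ with mean at most $\bar C_j-\frac12$. By the proofs of Lemmas 8 and 10, the reweighted schedule gives each $e\in U_j$ at least $p_e$ units in $(r_j,C_j^*]$, where $C_j^*$ is defined by (4).

**Finding an integer schedule.** Cut the time axis at all $r_j$ and $C_j^*$. Use one variable for each task $e\in U_j$ and each resulting interval $F\subseteq(r_j,C_j^*]$. Require that the total for task $e$ be at most $p_e$, and that the vector for interval $F$ lie in $|F|\cdot\mathcal P$.

These constraints define two integral polymatroids, and the reweighted schedule yields a common vector of sum $\sum_ep_e$. Polymatroid intersection finds an integer vector with this sum in polynomial time [20, Chapters 46 and 47]. An integer vector in $|F|\cdot\mathcal P$ is a sum of $|F|$ independent sets, which can be computed, with their multiplicities, in polynomial time [20, Chapter 42]. The resulting schedule meets all targets, and Theorem 6 follows from (5).
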